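# STATISTICAL LIMITS FOR LEARNING ONE ENCODER FROM PAIRED DATA WITH SMOOTH POINTWISE MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive encoders are trained in pairs, but often only one is kept. A recent analysis bounds the quality of that encoder by the error with which the pair estimates the pointwise mutual information (PMI). We determine how far this guarantee can be improved when the PMI is $\alpha$-Hölder on $[0,1]^a\times[0,1]^b$. We score a $p$-dimensional encoder of the first modality by the PMI error of its best linear probe. We then seek the smallest remainder in an oracle inequality, with a sufficiently large constant factor, against the best rank-$p$ approximation. We find this remainder for every $p$, up to logarithmic factors.

If $a\ge b$, the PMI rate $n^{-2\alpha/(2\alpha+a+b)}$ cannot be improved in the worst case over $p$. If $a<b$, it can be improved polynomially for every $p$. For fixed $p$ and $a<b$, the optimal rate is $n^{-4\alpha/(4\alpha+a+b)}$ when the second marginal has a density bounded above and below. For arbitrary marginals, it is the larger of this and $n^{-2\alpha/b}$. The lower bounds apply to all estimators. The upper bounds use a spectral estimator rather than the InfoNCE minimizer.

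## 1 INTRODUCTION

Multimodal contrastive learning fits a score $\langle f(x),g(y)\rangle$ to paired observations (Radford et al., 2021). In many applications $f$ is then frozen and $g$ is replaced, either by a linear classifier or by a newly trained encoder (Zhai et al., 2022). In these applications the relevant quantity is the quality of $f$ alone.

Anonymous (2027) analyzes this procedure through the PMI, which is the population minimizer of the InfoNCE loss. For $\alpha$-Hölder PMI, modalities of dimensions $a$ and $b$, and arbitrary marginals, that paper obtains the minimax squared error $n^{-2\alpha/(2\alpha+a+b)}$ up to logarithms. It then bounds the information lost by $f$ by a multiple of this error. Its lower bound concerns the whole score, so it leaves open whether one encoder can be learned faster.

We answer this question in the same model. Our criterion is the error of the best score that can be built on a frozen $f$, in excess of a constant multiple of the best rank-$p$ error. The contributions are as follows.

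- We prove a lower bound for every embedding dimension, valid even with known uniform marginals. At the embedding dimension used by Anonymous (2027), it shows that their guarantee is optimal up to logarithms for the higher-dimensional modality.
- We prove a second lower bound caused by an irregular, unknown marginal. Marginals do not affect the minimax rate for the PMI. For one encoder of fixed dimension, they change the exponent exactly when $b>a+4\alpha$.
- We construct an estimator that matches both bounds up to logarithms, without an eigengap or incoherence condition. The encoder of the lower-dimensional modality can therefore be learned polynomially faster than the PMI.

## 2 RELATED WORK

**Statistical theory of contrastive learning.** Oko et al. (2025) and Lin & Mei (2025) introduce approximate sufficiency and control it by the excess contrastive risk. Anonymous (2027) controls it by the PMI error and obtains fast rates. Each of these bounds measures both encoders together. Li et al. (2026) bound the approximation error of inner-product scores by the spectral tail of the PMI, which is our benchmark. Chhor et al. (2024) estimate a smooth low-rank density as a whole. Tschannen et al. (2020) observe that mutual information alone is a poor measure of a representation, and Proposition 5.1(ii) is an instance of this.

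**One-sided subspace estimation.** The closest earlier work is Cai & Zhang (2018), who show that the two singular subspaces of a noisy matrix have different minimax rates. For a rank-$k$ matrix of size $A\times B$ with least nonzero singular value $t$ and unit noise, their squared error for the left subspace is of order $k\min\{1,A(t^2+B)/t^4\}$. Montanari & Sun (2018), Cai et al. (2021) and Cao et al. (2023) recover one subspace from sparsely sampled entries, using products of distinct observations. We borrow that device, and the middle term of (2) can be anticipated by discretizing the Cai–Zhang bound.

Those results concern finite matrices with a prescribed sampling design. Here the target is the logarithm of a density ratio, and the design is unknown and possibly singular. The rate $\rho'$ below has no counterpart in them.

**Testing and moment matching.** Our second lower bound uses Poissonization and moment matching as in Wu & Yang (2019). Hiding light cells among heavier ones is familiar from distribution testing (Diakonikolas & Kane, 2016). Our pilot estimator is a multiscale variant of the minimum-distance method of Yatracos (1985).

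## 3 PROBLEM SETUP

### 3.1 Pointwise mutual information

We observe $n$ independent pairs from a law $P$ on $\mathcal X\times\mathcal Y=[0,1]^a\times[0,1]^b$. Write $d=a+b$, $Q=P_X\otimes P_Y$ and $s^\star=\log(dP/dQ)$. The PMI error of a score $s$ is
$$\mathrm{Err}_Q(s)=\inf_{c\in\mathbb R}\|s-s^\star-c\|_{L^2(Q)}^2 .$$

Let $r=\lceil\alpha\rceil-1$. The norm $\|\cdot\|_{C^\alpha}$ is the sum of the sup norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder constants of those of order $r$. Fix $\alpha,M>0$ and $\kappa\ge1$. We consider two models.

- $\mathcal P$ contains all laws whose PMI has a version with $\|s^\star\|_{C^\alpha}\le M$. The marginals are arbitrary. This is the model of Anonymous (2027, Theorems 4.5 and 4.6).
- $\mathcal P_\kappa\subset\mathcal P$ contains the laws for which $P_Y$ has a Lebesgue density with values in $[1/\kappa,\kappa]$.

### 3.2 The error of a frozen encoder

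An encoder is a bounded measurable map $f:\mathcal X\to\mathbb R^p$. Define
$$\mathrm{Lin}(f)=\inf_{g}\mathrm{Err}_Q(\langle f,g\rangle),\qquad \mathrm{App}_p=\inf_{f,g}\|s^\star-\langle f,g\rangle\|_{L^2(Q)}^2,$$
where the infima are over square-integrable maps into $\mathbb R^p$. Any temperature is absorbed into $g$.

Thus $\mathrm{Lin}(f)$ is the PMI error that remains when $f$ is frozen and its partner is chosen optimally. The benchmark $\mathrm{App}_p$ is the sum of the squared singular values of $s^\star$ beyond the first $p$. Allowing an additive constant in the benchmark would be worth at most one dimension.

For a model $\mathcal C$ and a factor $\Lambda\ge1$, the minimax remainder is
$$\mathcal R_\Lambda(\mathcal C)=\inf_{\widehat f}\ \sup_{P\in\mathcal C}\big\{\mathbb E\,\mathrm{Lin}(\widehat f)-\Lambda\,\mathrm{App}_p\big\},\tag{1}$$
where $\widehat f$ ranges over all estimators of a $p$-dimensional encoder. The oracle inequality of Anonymous (2027, Theorem 4.2) also allows a constant factor on the approximation error.

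Constants below may depend on $\alpha,a,b,M,\kappa,\Lambda$, but never on $n$, $p$ or $P$.

## 4 MINIMAX RATES FOR ONE ENCODER

Let $\bar d=\max\{a,d/2\}$, and define
$$\rho=\min\Big\{p^{-2\alpha/a},\ (p/n)^{\frac{2\alpha}{2\alpha+\bar d}},\ n^{-\frac{2\alpha}{2\alpha+d}}\Big\},\qquad \rho'=\min\big\{p^{-2\alpha/a},\ n^{-2\alpha/b}\big\}.\tag{2}$$

### 4.1 Lower bounds

The first bound holds even if the learner knows both marginals.

**Theorem 4.1.** *For every $\Lambda\ge1$ there is $c>0$ such that $\mathcal R_\Lambda(\mathcal C)\ge c\rho$ for all $n,p\ge1$, where $\mathcal C$ consists of the laws in $\mathcal P$ with both marginals uniform.*

The proof is in Appendix A.2. It places independent priors on the two encoders and integrates out the second. An observation then carries information about the first encoder only to the extent that earlier observations have revealed the second.

The next bound comes from the unknown marginal $P_Y$.

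**Theorem 4.2.** *For every $\Lambda\ge1$ there is $c>0$ such that, for all sufficiently large $n$ and all $p\ge1$,*
$$\mathcal R_\Lambda(\mathcal P)\ge c\min\big\{p^{-2\alpha/a},\ (n\log^2n)^{-2\alpha/b}\big\}.$$

The proof is in Appendix A.3. Two groups of $p$ features compete for the $p$ available coordinates. One group accounts for almost all of the dependence, but it lives on many light cells of $\mathcal Y$. A cell observed once reveals nothing about its group. We choose the cell masses so that cells observed more than once occur almost equally often in both groups.

### 4.2 Matching upper bounds

**Theorem 4.3.** *There is a constant $C$ such that, for all sufficiently large $n$ and all $p\ge1$,*
$$\mathcal R_{512\kappa^2}(\mathcal P_\kappa)\le C\rho\,(\log n)^C,\qquad \mathcal R_{512}(\mathcal P)\le C(\rho+\rho')(\log n)^C .$$

The proof is in Appendix B. Fixed piecewise polynomials attain $p^{-2\alpha/a}$. For the other terms the estimator has three steps.

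1. A pilot estimate linearizes the logarithm. The error of the linearization is quadratic in the pilot error.
2. Multiscale polynomial features are whitened with a ridge penalty, which needs no regularity of the marginals.
3. Two independent estimates $\widehat T_1,\widehat T_2$ of the coefficient matrix are formed. The encoder is given by the leading eigenvectors of the symmetrized product $\widehat T_1\widehat T_2^\top$.

Together, the three theorems determine (1) up to logarithmic factors for every fixed $\Lambda$ at least as large as the factor in Theorem 4.3. Evaluating (2) gives the following rates.

| Case | Fixed $p$ | Worst case over $p$ |
|---|---|---|
| $a\ge b$, either model | $n^{-\frac{2\alpha}{2\alpha+a}}$ | $n^{-\frac{2\alpha}{2\alpha+a+b}}$ |
| $a<b$, model $\mathcal P_\kappa$ | $n^{-\frac{4\alpha}{4\alpha+a+b}}$ | $n^{-\frac{4\alpha}{4\alpha+3a+b}}$ |
| $a<b$, model $\mathcal P$ | $n^{-\frac{4\alpha}{4\alpha+a+b}}+n^{-\frac{2\alpha}{b}}$ | $n^{-\frac{4\alpha}{4\alpha+3a+b}}+n^{-\frac{2\alpha}{b}}$ |

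### 4.3 Comparison with related work: one encoder versus the pair

Since $\mathrm{Lin}(\widehat f)\le\mathrm{Err}_Q(\langle\widehat f,\widehat g\rangle)$, Anonymous (2027, Theorem 4.5) gives the rate $n^{-2\alpha/(2\alpha+d)}$ for $\mathrm{Lin}(\widehat f)$. It uses $p\asymp n^{\min\{a,b\}/(2\alpha+d)}$ coordinates. Both statements hold up to logarithms.

If $a\ge b$, then $\rho$ has the same order at this $p$. No estimator of that dimension can do better.

If $a<b$, fixed polynomial features of that dimension achieve the same rate without using any data. Moreover, the remainder in Theorem 4.3 is polynomially smaller than that rate for every $p$.

This improvement cannot be obtained by bounding the PMI error. Fix $p$ and let $a<b$. The PMI error of a dual encoder is at least the frozen error of $\widehat g$. Theorem 4.1, with the modalities exchanged, shows that its remainder is at least of order $n^{-2\alpha/(2\alpha+b)}$. Both fixed-$p$ rates for $a<b$ in the table are polynomially faster.

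For example, take $\alpha=1$, $a=1$, $b=15$ and fixed $p$. No dual encoder beats $n^{-2/17}$ for the PMI. The optimal rate for $f$ is $n^{-2/15}$ over $\mathcal P$ and $n^{-1/5}$ over $\mathcal P_\kappa$.

## 5 IMPLICATIONS FOR SUFFICIENCY AND LINEAR CLASSIFICATION

### 5.1 Approximate sufficiency

Following Oko et al. (2025), let $\mathrm{Suff}(f)=I(X;Y)-I(f(X);Y)$.

**Proposition 5.1.**
*(i) Every encoder satisfies $\mathrm{Suff}(f)\le\frac12e^M\,\mathrm{Lin}(f)$ for every $P\in\mathcal P$.*
*(ii) For every $\varepsilon>0$, there is a fixed scalar encoder with $\mathrm{Suff}(f)\le\varepsilon$ for every $P\in\mathcal P$.*

The proof is in Appendix C. Part (i) transfers Theorem 4.3 to sufficiency. Part (ii) explains why our lower bounds are stated for $\mathrm{Lin}$: sufficiency alone can be achieved without data.

### 5.2 Linear classification and frozen encoders

Proposition 5.2 of Anonymous (2027) bounds the excess cross-entropy of the classifier built from a score $\langle f,g\rangle$. The bound is twice the excess of the classifier built from $s^\star$, plus $\frac34\widetilde C\,\mathrm{Err}_Q(\langle f,g\rangle)$, where $\widetilde C$ is their prompt coverage constant. That classifier is linear in $f$. Taking the infimum over $g$ shows that the best linear classifier on $f$ obeys the same bound with $\mathrm{Lin}(f)$ in place of $\mathrm{Err}_Q$.

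Conversely, their Proposition 4.1 bounds $\mathrm{Err}_Q$ by a multiple of the excess InfoNCE risk, for uniformly bounded scores. Theorems 4.1 and 4.2 therefore limit every such score built on a frozen $\widehat f$, however much further data is used to train its partner.

## 6 DISCUSSION

For smooth PMI, the two encoders have different statistical costs whenever the modalities have different dimensions. In the worst case over $p$, the encoder of the larger modality is as hard to learn as the PMI. The encoder of the smaller one is easier, by an amount that can depend on the regularity of the other marginal.

Our results have several limits. The upper bounds require a constant factor $\Lambda$ and known $\alpha$, $M$ and $\kappa$. We have not optimized the logarithms, and the pilot estimator is not computationally efficient. The hard distributions are approximately, rather than exactly, of rank $p$. We do not determine whether an InfoNCE minimizer can attain the faster rates.

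## A PROOFS OF THE LOWER BOUNDS

Throughout the appendices, $\lesssim$ hides constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 A family of distributions

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Put $\beta=(\int\chi^2)^d$.

Let $m$ be a power of two. Divide $\mathcal X$ into $A=m^a$ cubes and $\mathcal Y$ into $B=m^b$ cubes. Let $u_i$ and $v_j$ be the tensor products of $\chi$ rescaled to these cubes, so that they remain bounded by one.

Take an $A\times B$ matrix $\zeta$ with entries in $[-\tau,\tau]$, and a probability vector $w\in\mathbb R^B$. Let $P_X$ be uniform, and let $P_Y$ spread mass $w_j$ uniformly over cube $j$. With $\delta=c_0m^{-\alpha}$, define
$$h(x,y)=\delta\sum_{i,j}\zeta_{ij}u_i(x)v_j(y),\qquad dP=(1+h)\,dP_X\,dP_Y .$$

The bumps integrate to zero, so $P$ has the stated marginals and $s^\star=\log(1+h)$. Suppose $c_0\tau$ is small. Then $|s^\star-h|\le\tau^2\delta^2$, and the derivatives of $s^\star$ of order $q\le r+1$ are $O(c_0\tau m^{q-\alpha})$. Considering distances above and below $1/m$ separately gives $\|s^\star\|_{C^\alpha}\lesssim c_0\tau$. Hence $P\in\mathcal P$ for small $c_0$.

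Write $\|\zeta\|_w^2=A^{-1}\sum_{i,j}w_j\zeta_{ij}^2$.

**Lemma A.1.** *Each encoder $f$ determines an orthogonal projection $\Pi_f$ on $\mathbb R^A$, of rank at most $p$ and independent of $\zeta$ and $w$, such that*
$$\mathrm{Lin}(f)\ge\tfrac12\beta\delta^2\|(I-\Pi_f)\zeta\|_w^2-\tau^4\delta^4 .$$
*For every matrix $\zeta'$ of rank at most $p$,*
$$\mathrm{App}_p\le2\beta\delta^2\|\zeta-\zeta'\|_w^2+2\tau^4\delta^4 .$$

*Proof.* Let $\Pi_f$ project onto the span of the vectors $(\int f_lu_i\,dx)_{i\le A}$, $l\le p$. For fixed $y$, project $h(\cdot,y)-\langle f,g(y)\rangle-c$ onto the span of the $u_i$. The constant disappears, and the coefficient vector of the second term lies in the range of $\Pi_f$. Integrating over $y$ gives
$$\|h-\langle f,g\rangle-c\|_{L^2(Q)}^2\ge\beta\delta^2\|(I-\Pi_f)\zeta\|_w^2 .$$
The first claim follows from $|s^\star-h|\le\tau^2\delta^2$. For the second, use the score $\delta\sum\zeta'_{ij}u_iv_j$, which has rank at most $p$. □

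### A.2 Proof of Theorem 4.1

*Step 1: the prior.* Let $m$ be the smallest power of two with $m\ge128\rho^{-1/(2\alpha)}$. Then $A\ge128p$ and $B\ge128$. Set $k=\min\{p,B/16\}$. By (2), we have $n\le pm^{2\alpha+\bar d}$ and $n\le m^{2\alpha+d}\le Bm^{2\alpha+\bar d}$. Therefore
$$n\delta^2\le16c_0^2\,k\max\{A,\sqrt{AB}\}.\tag{3}$$

Let $F\in\{\pm1\}^{A\times k}$ be uniform. Independently, let $G\in\mathbb R^{B\times k}$ have standard Gaussian entries and rows $G_j$. Put $\xi=FG^\top/\sqrt k$, and obtain $\zeta$ by clipping each entry of $\xi$ to $[-\tau,\tau]$. Take $w$ uniform. Given $F$, each $\xi_{ij}$ is standard Gaussian.

*Step 2: information about $F$.* Write $Z_l=(X_l,Y_l)$. Compare the law of the data given $F$ with the uniform law, using the chain rule and $\mathrm{KL}\le\chi^2$. This gives
$$I(F;Z_{1:n})\le\sum_{l=1}^n\frac{\delta^2}{AB}\sum_{j=1}^B\mathbb E\big\|\mathbb E[\zeta_{\cdot j}\mid F,Z_{<l}]\big\|^2 .\tag{4}$$
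Since $\mathbb E\zeta_{ij}^2\le1$, the right side is at most $n\delta^2$. The same comparison, made given $F$ and $G$, shows that $I(G;Z_{<l}\mid F=F_0)\le n\delta^2$ for every $F_0$.

Now fix $F$ and a unit vector $e$. The map $G_j\mapsto\langle e,\zeta_{\cdot j}\rangle$ is odd and $\|F\|/\sqrt k$-Lipschitz. By Gaussian concentration it is centered and sub-Gaussian with variance factor $\|F\|^2/k$. The transportation lemma (Boucheron et al., 2013, Theorem 5.5 and Lemma 4.18) then gives, for every law $\pi$ of $G_j$,
$$\|\mathbb E_\pi\zeta_{\cdot j}\|^2\le\frac{2\|F\|^2}{k}\,\mathrm{KL}\big(\pi\,\|\,N(0,I_k)\big).$$

Apply this to the posterior of $G_j$. The rows of $G$ are independent, so
$$\sum_jI(G_j;Z_{<l}\mid F=F_0)\le I(G;Z_{<l}\mid F=F_0)\le n\delta^2 .$$
A sign matrix with $k\le A$ satisfies $\mathbb E\|F\|^2\lesssim A$ (Vershynin, 2012, Theorem 5.39). Hence (4) yields
$$I(F;Z_{1:n})\lesssim\min\Big\{n\delta^2,\ \frac{n^2\delta^4}{Bk}\Big\}.$$
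By (3), the information is at most $Ak/100$ when $c_0$ is small.

*Step 3: no estimated subspace captures $F$.* Fix a projection $\Pi$ of rank at most $A/8$. For a uniform sign vector $\varepsilon$ and an independent standard Gaussian vector $z$,
$$\mathbb Ee^{\|\Pi\varepsilon\|^2/4}=\mathbb Ee^{\langle\Pi z,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|^2/4}\le2^{A/16}.$$
Markov's inequality gives $\mathbb P(\|\Pi F\|_F^2\ge Ak/2)\le e^{-Ak/13}$. Fano's inequality therefore gives, for any estimator,
$$\mathbb P\big(\|\Pi_{\widehat f}F\|_F^2\ge Ak/2\big)\le\frac{Ak/100+\log2}{Ak/13}\le\frac14 .$$

The least singular value of $G$ is at least $\sqrt B-\sqrt k-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $t=\sqrt B/4$. Then, with probability at least $1/2$,
$$\|(I-\Pi_{\widehat f})\xi\|_w^2\ge\frac1{ABk}\cdot\frac{Ak}2\cdot\frac B4=\frac18 .$$

*Step 4: conclusion.* Let $\eta=\mathbb E\|\zeta-\xi\|_w^2=\mathbb E(|N(0,1)|-\tau)_+^2$. Step 3 gives $\mathbb E\|(I-\Pi_{\widehat f})\zeta\|_w^2\ge1/32-\eta$. Apply Lemma A.1 with $\zeta'=\xi$. The prior average of $\mathbb E\,\mathrm{Lin}(\widehat f)-\Lambda\,\mathrm{App}_p$ is at least
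$$\beta\delta^2\Big(\frac1{64}-\frac\eta2-2\Lambda\eta\Big)-(1+2\Lambda)\tau^4\delta^4 .$$
Choose $\tau$ large and then $c_0$ small. The bound is then at least $\beta\delta^2/128\gtrsim\rho$. □

### A.3 Proof of Theorem 4.2

If $p\ge\sqrt n$, then $p/n\ge1/p$, so $\rho\ge\rho'$ and Theorem 4.1 suffices. Assume $p<\sqrt n$.

*Step 1: two laws for the cell masses.* Let $L=\lceil\log n\rceil$, and let $\theta\in(0,1/4]$ be a constant chosen at the end. The Lagrange weights for extrapolating from the nodes $1^2,\dots,L^2$ to $\theta$ satisfy
$$t_j=\prod_{i\ne j}\frac{\theta-i^2}{j^2-i^2},\qquad |t_j|\le\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2 .$$
With $\mathsf D_z$ denoting the point mass at $z$, define a signed measure on $[0,1]$ by
$$\nu=\frac12\Big(\mathsf D_{\theta/L^2}-\sum_{j=1}^Lt_j\,\theta^2j^{-4}\,\mathsf D_{j^2/L^2}\Big).$$
Its total variation is at most one. Extrapolation is exact for polynomials of degree below $L$, so $\int z^q\,d\nu=0$ for $2\le q\le L+1$.

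Let $\nu_1$ and $\nu_2$ be the positive and negative parts of $\nu$, completed to probability measures by mass at zero. Their means satisfy
$$\bar\mu_1\ge\frac{\theta}{2L^2},\qquad \bar\mu_2\le\frac{2\theta^2}{L^2}\le4\theta\bar\mu_1 .$$
Put $\pi_l(q)=\int e^{-z}z^q/q!\,d\nu_l(z)$. Expanding $e^{-z}$ and using the vanishing moments gives, for large $n$,
$$\sum_{q\ge2}|\pi_1(q)-\pi_2(q)|\le\sum_{t\ge L+2}\frac{2^t}{t!}\le n^{-3}.\tag{5}$$

*Step 2: two priors.* Let $K=\lceil8n/(p\bar\mu_1)\rceil$, so that $pK\lesssim nL^2$. Take the smallest power of two $m$ with $A\ge2p$ and $B\ge pK$. Then $\delta^2$ is at least a constant times the claimed bound.

Choose $2p$ distinct rows $H_{\gamma,l}$ of an $A\times A$ Hadamard matrix, indexed by $\gamma\in\{0,1\}$ and $l\le p$. Assign $K$ cubes of $\mathcal Y$ to each index $l$, and give all other cubes zero mass.

Under hypothesis $\omega\in\{0,1\}$, each cube $j$ with index $l$ independently draws three variables:

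- a uniform label $\gamma_j\in\{0,1\}$;
- a uniform sign $\sigma_j$;
- an intensity $\mu_j$, with law $\nu_1$ if $\gamma_j=\omega$ and law $\nu_2$ otherwise.

Set $\zeta_{\cdot j}=\sigma_jH_{\gamma_j,l}$, $w_j=\mu_j/\sum_{j'}\mu_{j'}$ and $\tau=1$.

Let $W_{\gamma,l}$ be the total intensity of the cubes with label $\gamma$ and index $l$. It is a sum of $K$ independent variables in $[0,1]$. Its mean is $W:=K\bar\mu_1/2\ge4\sqrt n$ when $\gamma=\omega$, and at most $4\theta W$ otherwise. By Chernoff bounds, the event
$$\mathcal G=\{W/2\le W_{\omega,l}\le2W\ \text{ and }\ W_{1-\omega,l}\le8\theta W\ \text{ for all }l\}$$
has probability $1-o(1)$.

On $\mathcal G$ we have $2n\le pW/2\le\sum_j\mu_j\le4pW$. Thus each vector $H_{\omega,l}$ carries weight at least $1/(8p)$, and the other group carries total weight at most $16\theta$. Define
$$e_\gamma(f)=\frac1{pA}\sum_{l\le p}\|(I-\Pi_f)H_{\gamma,l}\|^2\in[0,1].$$
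On $\mathcal G$, Lemma A.1 gives
$$\mathrm{Lin}(f)\ge\frac{\beta\delta^2}{16}e_\omega(f)-\delta^4,\qquad \mathrm{App}_p\le32\beta\theta\delta^2+2\delta^4 .\tag{6}$$
Also $e_0(f)+e_1(f)\ge1$, because $\Pi_f$ has rank at most $p$.

*Step 3: the priors are indistinguishable.* Let each cube $j$ emit a Poisson$(\mu_j)$ number of independent points from $P$ conditioned on $Y$ lying in that cube. This conditional law does not depend on the intensities.

Let $\mathsf Q_{\gamma,q}$ be the law of $q$ such points given the label $\gamma$, averaged over the sign. Under $\omega$, the output of a cube has law
$$\frac12\sum_{q\ge0}\big\{\pi_1(q)\mathsf Q_{\omega,q}+\pi_2(q)\mathsf Q_{1-\omega,q}\big\}.$$
The two hypotheses differ by $\frac12\sum_q(\pi_1(q)-\pi_2(q))(\mathsf Q_{0,q}-\mathsf Q_{1,q})$. The terms with $q\le1$ vanish, since averaging over the sign makes a single point uniform. The cubes are independent, so (5) bounds the total variation distance between the two experiments by $pKn^{-3}=o(1)$.

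*Step 4: conclusion.* Order all emitted points at random. Given the parameters and their number, they are independent draws from $P$. Apply $\widehat f$ to the first $n$ of them, and output zero if there are fewer than $n$. On $\mathcal G$, the latter happens with probability $o(1)$.

Step 3 gives $\mathbb E_0e_0(\widehat f)+\mathbb E_1e_1(\widehat f)\ge1-o(1)$. Hence, for large $n$, there are $\omega$ and a parameter in $\mathcal G$ whose law $P$ satisfies $\mathbb E_{P^{\otimes n}}e_\omega(\widehat f)\ge1/3$. For this law, (6) gives
$$\mathbb E\,\mathrm{Lin}(\widehat f)-\Lambda\,\mathrm{App}_p\ge\beta\delta^2\Big(\frac1{48}-32\Lambda\theta\Big)-(1+2\Lambda)\delta^4 .$$
Taking $\theta$ and $c_0$ small completes the proof. □

## B PROOF OF THE UPPER BOUNDS

### B.1 Choice of resolution

Write $\ell=\log n$, and let $\lessapprox$ hide constants and powers of $\ell$.

Piecewise Taylor expansion in $x$ shows that a fixed basis of at most $p$ piecewise polynomials satisfies $\mathrm{Lin}(f)\lesssim p^{-2\alpha/a}$. For bounded $p$, this also follows from $\mathrm{Lin}(f)\le M^2$. It therefore suffices to attain the remainder $m_*^{-2\alpha}$, where
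$$m_1=\max\Big\{(n/p)^{\frac1{2\alpha+\bar d}},\ n^{\frac1{2\alpha+d}}\Big\},\qquad m_*=\begin{cases}m_1&\text{for }\mathcal P_\kappa,\\ \min\{m_1,n^{1/b}\}&\text{for }\mathcal P.\end{cases}$$

Let $m=2^J$ be the largest power of two not exceeding $m_*\ell^{-3\max\{1,1/(2\alpha)\}}$, and put $\lambda=m^{-2\alpha}$. Then $\lambda\lessapprox m_*^{-2\alpha}$. Since $d/2\le\bar d\le d$, we also have
$$\lambda\ge n^{-\frac{4\alpha}{4\alpha+d}}\ge\max\Big\{n^{-\frac{4\alpha}{2\alpha+d}},\ n^{-1}\Big\},\qquad m^d\le n^2.\tag{7}$$

We use a fixed number of independent subsamples, each of size $N\asymp n$. A draw from $Q$ is formed from the $X$ of one pair and the $Y$ of another.

We also use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le R$. Let $v$ be the larger of $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$. Then
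$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

### B.2 A pilot estimate for arbitrary marginals

**Lemma B.1.** *There is an estimator $\widetilde s$ with $\|\widetilde s\|_\infty\le M$ such that, for every $P\in\mathcal P$, with probability at least $1-1/n$,*
$$\|\widetilde s-s^\star\|_{L^4(Q)}^4\lesssim\ell\,\big(n^{-4\alpha/(2\alpha+d)}+n^{-1}\big).$$

*Proof.* Let $\mathcal H=\{e^s:\|s\|_{C^\alpha}\le M\}$, $h^\star=e^{s^\star}$ and $t_0=n^{-\alpha/(2\alpha+d)}$. For each dyadic $t\in[t_0,1]$, the class $\mathcal H$ has a sup-norm $t$-net $\mathcal H_t$ with $\log|\mathcal H_t|\lesssim t^{-d/\alpha}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Let $\mathcal D_t$ consist of the sets $\{h-h'>3t\}$ with $h,h'\in\mathcal H_t$. Put $z_t=C(t^{-d/\alpha}+\ell)/n$ for a large constant $C$.

Let $P_N$ and $Q_N$ be empirical measures from $P$ and $Q$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all $t$ and $D\in\mathcal D_t$ satisfy
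$$|P_N(D)-Q_N(h^\star1_D)|\le\sqrt{Q(D)z_t}+z_t,\qquad Q(D)\le2Q_N(D)+2z_t .$$
On this event, $h=h^\star$ strictly satisfies all the constraints
$$|P_N(D)-Q_N(h1_D)|\le3\sqrt{Q_N(D)z_t}+3z_t .$$
Let $\widetilde h$ be the first element of a fixed countable dense subset of $\mathcal H$ that satisfies them, or $1$ if there is none. Set $\widetilde s=\log\widetilde h$.

Choose $h,h'\in\mathcal H_t$ within $t$ of $\widetilde h$ and $h^\star$, respectively. The set $D=\{h-h'>3t\}$ contains $\{\widetilde h-h^\star>5t\}$, and $\widetilde h-h^\star>t$ on $D$. Subtracting the two constraints gives
$$tQ_N(D)\le6\sqrt{Q_N(D)z_t}+6z_t,$$
so $Q(D)\lesssim z_t/t^2$. The opposite sign is handled in the same way. Summing over dyadic levels,
$$\|\widetilde h-h^\star\|_{L^4(Q)}^4\lesssim t_0^4+\sum_tt^2z_t\lesssim t_0^4+\frac\ell n\big(t_0^{2-d/\alpha}+1\big)\lesssim\ell\,(t_0^4+n^{-1}).$$
The logarithm is Lipschitz on $[e^{-M},e^M]$, which proves the claim. □

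Define the linearized PMI
$$\bar s=\widetilde s+e^{s^\star-\widetilde s}-1 .$$
Then $|\bar s-s^\star|\le\frac12e^{2M}(s^\star-\widetilde s)^2$. On the event of Lemma B.1, (7) gives
$$\|\bar s-s^\star\|_{L^2(Q)}^2\lessapprox\lambda .\tag{8}$$
Integrals against $\bar s$ can be estimated without bias, because
$$\bar s\,dQ=e^{-\widetilde s}\,dP+(\widetilde s-1)\,dQ.\tag{9}$$

### B.3 Whitened features

On $[0,1]^e$, with $e\in\{a,b\}$, let $\Phi$ be the vector of all functions
$$2^{j(e/2-\alpha)}\,1_I(z)\,\{2^j(z-z_I)\}^{\nu}.$$
Here $0\le j\le J$, the set $I$ is a dyadic cube of level $j$ with lower corner $z_I$, and $\nu$ is a multi-index with $|\nu|\le r$. The vector $\Phi$ has dimension of order $m^e$, and
$$\sup\|\Phi\|^2/\lambda\lesssim\ell\max\{m^e,m^{2\alpha}\}.\tag{10}$$

Suppose $\|h\|_{C^\alpha}\le M$, and let $h_j$ be its piecewise Taylor polynomial at level $j$. On each cube of level $j$, the difference $h_j-h_{j-1}$ is a polynomial of size $O(2^{-j\alpha})$. Its coefficients in the rescaled monomials are therefore $O(2^{-j\alpha})$. Each level contributes $O(1)$ to the squared norm of the coefficient vector in $\Phi$, so there is $\vartheta$ with
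$$\|h-\vartheta^\top\Phi\|_\infty^2\lesssim\lambda,\qquad\|\vartheta\|^2\lesssim\ell .\tag{11}$$

Let $\Sigma=\mathbb E\Phi\Phi^\top$ under the relevant marginal, and let $\widehat\Sigma$ be its empirical version. By the choice of $m$, the right side of (10) is $O(n/\ell^2)$ for $e=a$ in both models, and for $e=b$ in the model $\mathcal P$. In these cases, matrix Bernstein gives, with probability at least $1-1/n$,
$$\tfrac12(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).\tag{12}$$
Let $\mathcal G$ be the event on which Lemma B.1 and the applicable instances of (12) hold. Then $\mathbb P(\mathcal G^c)\le3/n$.

**Features on $\mathcal X$.** Set $\phi=(\widehat\Sigma+\lambda I)^{-1/2}\Phi\in\mathbb R^A$, where now $A\asymp m^a$. Define $\mathsf Uh=\int\phi h\,dP_X$. On $\mathcal G$ we have $\mathbb E\phi\phi^\top\preceq2I$, and hence $\|\mathsf U\|^2\le2$.

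For $h$ and $\vartheta$ as in (11),
$$(\mathsf U^*\mathsf U-I)(\vartheta^\top\Phi)=\Phi^\top(\widehat\Sigma+\lambda I)^{-1}\{(\Sigma-\widehat\Sigma)\vartheta-\lambda\vartheta\}.$$
On $\mathcal G$, its squared $L^2(P_X)$ norm is at most
$$8\|(\Sigma+\lambda I)^{-1/2}(\widehat\Sigma-\Sigma)\vartheta\|^2+8\lambda\|\vartheta\|^2 .$$
Since $\vartheta^\top\Phi$ is bounded, the first term has expectation at most a constant times $\mathrm{tr}\{(\Sigma+\lambda I)^{-1}\Sigma\}/n\le A/n\lesssim\lambda$. Together with (11), this gives
$$\mathbb E\big[1_{\mathcal G}\|h-\mathsf U^*\mathsf Uh\|_{L^2(P_X)}^2\big]\lessapprox\lambda .\tag{13}$$

**Features on $\mathcal Y$.** We construct $\psi:\mathcal Y\to\mathbb R^B$, with $B\asymp m^b$, and a linear map $\mathsf R:\mathbb R^B\to L^2(P_Y)$. Write $\mathsf Vh=\int\psi h\,dP_Y$. On $\mathcal G$, they satisfy
$$\mathbb E\psi\psi^\top\preceq2I,\qquad\|\mathsf R\|^2\le2\kappa^2,\qquad\|h-\mathsf R\mathsf Vh\|_{L^2(P_Y)}^2\lessapprox\lambda\quad\text{whenever }\|h\|_{C^\alpha}\le M.\tag{14}$$
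For the model $\mathcal P$, read $\kappa=1$ here and below.

For $\mathcal P$, take
$$\psi=(\widehat\Sigma+\lambda I)^{-1/2}\Phi,\qquad\mathsf Rv=\Phi^\top(\Sigma+\lambda I)^{-1}(\widehat\Sigma+\lambda I)^{1/2}v .$$
The first two bounds follow from (12). The function $\mathsf R\mathsf Vh$ is the population ridge fit of $h$. Its squared error is thus at most $\|h-\vartheta^\top\Phi\|_\infty^2+\lambda\|\vartheta\|^2$.

For $\mathcal P_\kappa$, let $\psi$ be $\kappa^{-1/2}$ times a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $r$ at level $J$. Then $\kappa^{-2}I\preceq\mathbb E\psi\psi^\top\preceq I$. Take $\mathsf Rv=\psi^\top(\mathbb E\psi\psi^\top)^{-1}v$. The map $\mathsf R\mathsf V$ is the orthogonal projection onto these polynomials, and (14) follows.

The map $\mathsf R$ is used only in the analysis. In both cases, $\psi$ is a polynomial of degree at most $r$ on each cube of level $J$.

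### B.4 The spectral step

Condition on the pilot and the features, and assume that $\mathcal G$ holds. Put
$$k=\min\{p,A,B\},\qquad\epsilon=\frac{A+\sqrt{AB}}n\asymp\frac{m^{\bar d}}n .$$
We claim that
$$k\epsilon\lesssim\lambda .\tag{15}$$
If $m\le(n/p)^{1/(2\alpha+\bar d)}$, this follows from $k\le p$. Otherwise $m\le n^{1/(2\alpha+d)}$, and it follows from $\min\{a,b\}+\bar d\le d$.

For $h\in L^2(Q)$, write $[h]=\int h\,\phi\psi^\top dQ=(\mathsf U\otimes\mathsf V)h$. Then $\|[h]\|_F\le2\|h\|_{L^2(Q)}$. Let
$$D=\{(x,y):\|\phi(x)\|^2\|\psi(y)\|^2\le AB/\lambda\},\qquad T_0=[s^\star],\qquad T=[\bar s1_D].$$
Markov's inequality gives $Q(D^c)\le4\lambda$. With (8), this yields
$$\|T-T_0\|_F^2\lessapprox\lambda .\tag{16}$$

Using fresh independent samples for $i=1,2$, define
$$\widehat T_i=P_N^{(i)}\big(1_De^{-\widetilde s}\phi\psi^\top\big)+Q_N^{(i)}\big(1_D(\widetilde s-1)\phi\psi^\top\big).$$
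By (9), both have mean $T$. Let $\widehat U$ contain $k$ leading orthonormal eigenvectors of
$$\widehat H=\tfrac12\big(\widehat T_1\widehat T_2^\top+\widehat T_2\widehat T_1^\top\big).$$
The estimator is $\widehat f=\widehat U^\top\phi$, padded with zeros to dimension $p$. Write $\widehat\Pi=\widehat U\widehat U^\top$ and $H=TT^\top$.

**Lemma B.2.** *With conditional probability $1-O(1/n)$, there is $\epsilon'\lessapprox\epsilon$ such that*
$$\tfrac12H-\epsilon'I\preceq\widehat H\preceq\tfrac32H+\epsilon'I .$$

*Proof.* Put $Z_i=\widehat T_i-T$. For a fixed matrix $V$ with $B$ rows and at most $A+B$ columns, define
$$\mu(V)=\sup_{y:\,\psi(y)\ne0}\frac{\|V^\top\psi(y)\|}{\|\psi(y)\|}\le\|V\| .$$

Before centering, each summand of $Z_iV$ is a bounded scalar times $N^{-1}1_D\,\phi\,(V^\top\psi)^\top$. By the definition of $D$ and (15), its norm is at most a constant times
$$n^{-1}\sqrt{AB/\lambda}\;\mu(V)\lesssim\sqrt\epsilon\,\mu(V).$$
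We have $P\le e^MQ$, and $\phi(X)$ and $\psi(Y)$ are independent under $Q$. The two matrix variances are therefore $O(\|V\|_F^2/n)$ and $O(A\|V\|^2/n)$. Matrix Bernstein gives, with probability at least $1-n^{-4}$,
$$\|Z_iV\|^2\lessapprox\frac{\|V\|_F^2+A\|V\|^2}n+\epsilon\,\mu(V)^2 .\tag{17}$$

We apply (17) in four ways.

1. Let $V_T$ be an orthonormal basis of the row space of $T$. It has at most $A$ columns, so $\|Z_iV_T\|^2\lessapprox\epsilon$.
2. For a cube $I$ of level $J$, the span of $\{\psi(y):y\in I\}$ has bounded dimension. Apply (17) to an orthonormal basis of each such span. There are at most $n^2$ cubes, so a union bound gives $\mu(Z_2^\top)^2\lessapprox\epsilon$.
3. Taking $V=I_B$ gives $\|Z_2\|^2\lessapprox(A+B)/n$.
4. Condition on $Z_2$ and take $V=Z_2^\top$. Since $\|Z_2\|_F^2\le A\|Z_2\|^2$, we get
$$\|Z_1Z_2^\top\|^2\lessapprox A(A+B)/n^2+\epsilon^2\le2\epsilon^2 .$$

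For every unit vector $u$,
$$u^\top(\widehat H-H)u=\langle T^\top u,(Z_1+Z_2)^\top u\rangle+u^\top Z_1Z_2^\top u .$$
The vector $T^\top u$ lies in the range of $V_T$. Hence the absolute value of the right side is at most
$$\tfrac12u^\top Hu+\tfrac12\|(Z_1+Z_2)V_T\|^2+\|Z_1Z_2^\top\| .$$
This proves the lemma. □

**Lemma B.3.** *On the event of Lemma B.2,*
$$\|(I-\widehat\Pi)T\|_F^2\le4\sum_{j>p}\sigma_j(T)^2+4k\epsilon',$$
*where $\sigma_j(T)$ are the singular values of $T$ in decreasing order.*

*Proof.* Write $H=H_1+H_2$, where $H_1$ is the spectral truncation to the $k$ largest eigenvalues. Since $T$ has rank at most $\min\{A,B\}$,
$$\mathrm{tr}H_2=\sum_{j>k}\sigma_j(T)^2=\sum_{j>p}\sigma_j(T)^2 .$$

Let $\Pi'$ project onto the range of $(I-\widehat\Pi)H_1(I-\widehat\Pi)$. It has rank $k'\le k$ and is orthogonal to $\widehat\Pi$. So $\mathrm{tr}(\Pi'\widehat H)$ is at most the sum of the eigenvalues of $\widehat H$ numbered $k+1,\dots,k+k'$. By Lemma B.2 and Weyl's monotonicity theorem, this sum is at most $\frac32\mathrm{tr}H_2+k\epsilon'$. Therefore
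$$\mathrm{tr}\{(I-\widehat\Pi)H_1\}=\mathrm{tr}(\Pi'H_1)\le\mathrm{tr}(\Pi'H)\le2\,\mathrm{tr}(\Pi'\widehat H)+2k\epsilon'\le3\,\mathrm{tr}H_2+4k\epsilon' .$$
Adding $\mathrm{tr}\{(I-\widehat\Pi)H_2\}\le\mathrm{tr}H_2$ finishes the proof. □

### B.5 Proof of Theorem 4.3

Work on $\mathcal G$ and the event of Lemma B.2. The map $h\mapsto[h]$ does not increase rank and has norm at most two. Hence
$$\sum_{j>p}\sigma_j(T)^2\le8\,\mathrm{App}_p+2\|T-T_0\|_F^2 .$$
Lemma B.3, (15) and (16) now give
$$\|(I-\widehat\Pi)T_0\|_F^2\le64\,\mathrm{App}_p+C\ell^C\lambda .$$

The function $(\mathsf U^*\otimes\mathsf R)(\widehat\Pi T_0)$ has the form $\langle\widehat f(x),g(y)\rangle$. Using $\|\mathsf U\|^2\le2$ and $\|\mathsf R\|^2\le2\kappa^2$, we obtain
$$\mathrm{Lin}(\widehat f)\le2\big\|s^\star-(\mathsf U^*\mathsf U\otimes\mathsf R\mathsf V)s^\star\big\|_{L^2(Q)}^2+8\kappa^2\|(I-\widehat\Pi)T_0\|_F^2 .$$
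The difference in the first term equals
$$\big((I-\mathsf U^*\mathsf U)\otimes I\big)s^\star+\big(\mathsf U^*\mathsf U\otimes(I-\mathsf R\mathsf V)\big)s^\star .$$
Apply (13) to the sections $s^\star(\cdot,y)$ and (14) to the sections $s^\star(x,\cdot)$, and integrate. The first term then has expectation $\lessapprox\lambda$ on $\mathcal G$.

The excluded events have probability $O(1/n)$, which is $O(\lambda)$ by (7), and $\mathrm{Lin}(\widehat f)\le M^2$ always holds. Consequently,
$$\mathbb E\,\mathrm{Lin}(\widehat f)\le512\kappa^2\,\mathrm{App}_p+C\ell^C\lambda .$$

Finally, use the fixed features of Section B.1 whenever $p^{-2\alpha/a}\le m_*^{-2\alpha}$, and the spectral estimator otherwise. The minimum of these two quantities equals $\rho$ for $\mathcal P_\kappa$ and $\max\{\rho,\rho'\}$ for $\mathcal P$. □

## C PROOF OF PROPOSITION 5.1

Let $s$ be a score bounded by $M$ that depends on $x$ only through $f(x)$. Define $q_s(dy\mid x)\propto e^{s(x,y)}P_Y(dy)$. This conditional law depends on $x$ only through $f(x)$, so the chain rule gives
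$$\mathrm{Suff}(f)\le\mathbb E\,\mathrm{KL}\big(P_{Y|X}\,\|\,q_s(\cdot\mid X)\big),$$
as in Anonymous (2027, Appendix D.1). Applying $\log z\le z-1$ to the normalizing constant,
$$\mathrm{Suff}(f)\le\int\big\{e^s-e^{s^\star}-e^{s^\star}(s-s^\star)\big\}\,dQ\le\tfrac12e^M\|s-s^\star\|_{L^2(Q)}^2 .$$

For (i), obtain $s$ by clipping $\langle f,g\rangle-c$ to $[-M,M]$. Clipping does not increase the distance to $s^\star$. Now take the infimum over $g$ and $c$.

For (ii), let $f(x)$ be the index of the grid cube of side $1/m$ that contains $x$. Let $s(x,y)$ be the value of $s^\star(\cdot,y)$ at the center of that cube. Then $\mathrm{Suff}(f)\lesssim m^{-2\min\{\alpha,1\}}$ uniformly over $\mathcal P$, and $m$ is arbitrary. □
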